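# Anchoring urnings exactly: An algorithm and a sharp lower bound on memory

Claude

*Autonomous unpublished manuscript*

The multidimensional Urnings algorithm (Bolsinova *et al.*, 2022b) tracks abilities with ratings that have a known invariant distribution. To make growth interpretable, it keeps the sum of the urnings of some reference items constant by pairing their updates through a queue. We show that this modification does not have the distribution ascribed to it. In a homogeneous example with large item urns and a much larger population that has outgrown its starting values, the variance of the item urnings is inflated by a factor that can be arbitrarily high. We then determine how far exactness can be combined with a reference point. We consider irreducible finite-state algorithms in which every learner–item update preserves a distribution with independent binomial urnings for the learners. Such an algorithm can be anchored to a given set of items if and only if their weight vectors generate the integer lattice. If $J$ items of weight one anchor a dimension symmetrically, and the learners' urns in that dimension hold $K$ balls in total, at least $\binom{K+J-1}{J-1}$ auxiliary states are needed. An algorithm in which the reference items share one urn attains this bound when the item bank consists of these items.

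## 1. Introduction

Adaptive learning systems estimate abilities and item difficulties from the same stream of responses. Responses carry information only about differences between abilities and difficulties. Any statement that a learner has improved therefore rests on a choice of origin, and a standard error for that statement has to be valid on the scale with that origin.

Many systems use the Elo algorithm (Elo, 1978; Klinkenberg, Straatemeier, & van der Maas, 2011). Its convergence and concentration have been studied in some detail (Cortez & Tossounian, 2024; Olesker-Taylor & Zanetti, 2024; Zanetti, 2026), but these results do not give its invariant distribution in closed form. The Urnings algorithm (Bolsinova *et al.*, 2022a) does have an explicit invariant distribution: a product of binomials, conditional on the total of all ratings. Because this total is conserved, growth of the whole population appears partly as a decline of the items.

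In their multidimensional extension, Bolsinova *et al.* (2022b, Section 2.4) address this with the paired updates of Brinkhuis, Bakker, and Maris (2015). An update of a reference item waits in a queue until another reference item needs the opposite update. They state, without proof, that the reference urnings are then binomial given their sum and that all other urnings are unconstrained. They expect the pairing to have little influence in large systems. Their procedure also requires items that load on a single dimension, which left one dimension of their application without a reference point.

In this paper we give a counterexample to the stated distribution and establish what can be achieved in its place. We construct an anchored algorithm with an exactly known distribution, characterize the reference points that admit such an algorithm, and prove a lower bound on memory that our algorithm meets with equality.

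The characterization builds on work about finite automata. Leighton and Rivest (1986) applied the Markov chain tree theorem to estimation with finite memory. Mossel and Peres (2005) showed that finite automata can turn a coin with unknown bias only into coins whose bias is a rational function of it, and Morina *et al.* (2022) realized rational functions of several probabilities through Markov chains. Our lower bound extends a lemma of Hajós (1953) and of D'Angelo and Lebl (2012) on the number of terms of a polynomial. We know of no earlier memory bound for anchoring a rating system.

## 2. Methods

### 2.1. Multidimensional Urnings algorithm

There are $N$ learners and $M$ dimensions. Item $j$ has difficulty $\delta_j$ and a non-zero vector $\mathbf w_j$ of non-negative integer weights with sum $W_j$. We call $x_j=\exp(-W_j\delta_j)$ its easiness. The odds that learner $i$ answers it correctly are

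$$o_{ij}=\frac{p_{ij}}{1-p_{ij}}=x_j\exp(\mathbf w_j\cdot\boldsymbol\theta_i).\tag{1}$$

In dimension $m$ the learner has an urn with $n_{im}\ge1$ balls, of which $R_{im}$ are green and the others red. The item has an urn with $n_j$ balls, of which $R_j$ are green, both numbers being multiples of $W_j$.

After a response, the algorithm of Bolsinova *et al.* (2022b) adds $w_{jm}$ balls to the learner's $m$th urn, green if the response is correct and red otherwise. It adds $W_j$ balls of the opposite colour to the item's urn. The same numbers of balls are then drawn from these urns and removed, conditionally on the learner's balls all having one colour and the item's balls all having the other. This conserves $\sum_i\mathbf R_i+\sum_j\mathbf w_jR_j/W_j$.

### 2.2. Reference points and exact trackers

Model (1) is unchanged if a vector $\mathbf b$ is subtracted from all abilities and each $x_j$ is multiplied by $e^{\mathbf w_j\cdot\mathbf b}$. Let $\mathcal J$ be the set of reference items and $\mathbf x=(x_j)_{j\in\mathcal J}$. A *reference point* consists of positive functions $\rho_1,\dots,\rho_M$ of $\mathbf x$ such that

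$$\rho_m\big((x_je^{\mathbf w_j\cdot\mathbf b})_{j\in\mathcal J}\big)=e^{b_m}\rho_m(\mathbf x)\qquad\text{for all }\mathbf b\in\mathbb R^M.\tag{2}$$

This is the condition under which the anchored abilities

$$\pi_{im}=\frac{e^{\theta_{im}}\rho_m}{1+e^{\theta_{im}}\rho_m}\tag{3}$$

do not depend on $\mathbf b$. For example, with $M=1$ and $J$ reference items of weight one, $\rho=(x_1\cdots x_J)^{1/J}$ puts the origin at their mean difficulty.

A *tracker* has a finite set of states, and its state determines the learners' urnings. For each learner, item and response it has a stochastic matrix for updating the state, which does not depend on the unknown parameters. We require irreducibility: every state can be reached from every other by some sequence of learners, items and responses. The state may contain item urns, queues, stored responses or anything else.

A tracker is *exact with reference point* $\boldsymbol\rho$ if, for all parameter values, there is a distribution $\mu$ on its states with two properties.

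1. For every pair $(i,j)$, the update after a response of learner $i$ to item $j$ preserves $\mu$.
2. Under $\mu$, the $R_{im}$ are independent and $\operatorname{Binomial}(n_{im},\pi_{im})$, without truncation.

The first is the pairwise invariance established for the unanchored algorithm in Theorem 1 of Bolsinova *et al.* (2022b). The second is what their population likelihood, equation (14), assumes.

### 2.3. Paired updates

Take $M=1$ and a bank of $J$ equally difficult reference items with weight one, urn size $2h$ and starting urning $h$. All $N$ learners have urn size $n$, starting urning $r_0$ and success probability $p\in(0,1)$. Learner–item pairs are selected uniformly at random. Under the distribution stated by Bolsinova *et al.* (2022b), each item urning is hypergeometric, with variance

$$\sigma^2=\frac{h^2(J-1)}{2hJ-1}.$$

The learner is updated as in Section 2.1, and any change called for in the item's urning becomes a *request*. The queue starts empty. A request joins it unless requests in the opposite direction are waiting. In that case one waiting request of another item is drawn uniformly, and both are carried out.

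Two conventions complete the rule. If only requests of the same item are waiting, one of them cancels the new request. If the drawn request would take an urning out of its range, both requests are discarded.

**Theorem 1.** *(a) Let $J\ge2$ and $n\ge2$. However the requests are handled, there is no stationary distribution in which the item urnings are independent $\operatorname{Binomial}(2h,1/2)$ variables conditioned on having sum $Jh$, while a learner's urning is a non-degenerate binomial independent of them.*

*(b) Fix $J\ge3$, $n$, $p$ and $r_0<np$. Let $h\to\infty$ and $N/h\to\infty$. In the long-run distribution of the queue rule,*

$$\liminf\frac{\operatorname{Var}(R_j)}{\sigma^2}\ \ge\ \frac{n+1}{1+(n-1)(1-p)}.\tag{4}$$

The proof is in Appendix A. The bound equals 2 at $p=1/2$ and approaches $1/(1-p)$ for large $n$.

The mechanism is as follows. Once the population has outgrown its starting values, the queue holds a backlog of downward requests of order $N$. An item then moves down at a rate governed by its share of the backlog, which hardly responds to its current urning. Part of the force that returns the urning to its mean is lost.

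### 2.4. Urnings algorithm with shared urns

Let the reference items form $M$ non-empty groups, with a common weight vector $\mathbf v_g$ in group $g$. Assume that the matrix $\mathbf V$ with columns $\mathbf v_g$ has determinant $\pm1$. The simplest case is $\mathbf V=\mathbf I$. Choose constants $a_j>0$ that sum to one within each group, and define $\boldsymbol\rho$ by

$$\prod_m\rho_m^{v_{gm}}=\ell_g:=\sum_{j\in g}a_jx_j,\qquad g=1,\dots,M.\tag{5}$$

This satisfies (2). If $\mathbf V=\mathbf I$, then $\pi_{im}/(1-\pi_{im})$ is the learner's average odds of success on the reference items of dimension $m$.

The items of group $g$ share one urn, whose balls are labelled by items. Let $S_j$ be the number of balls labelled $j$, and let $k_g=\sum_{j\in g}S_j$. The states are all configurations with

$$\mathbf k=\mathbf k^0+\mathbf V^{-1}\mathbf T,\qquad \mathbf T=\sum_i\mathbf R_i+\sum_{j\notin\mathcal J}\frac{\mathbf w_jR_j}{W_j}.\tag{6}$$

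Here $\mathbf k^0$ is a fixed integer vector, large enough that $\mathbf k\ge\mathbf 0$ for all values of the urnings. If $\mathbf V=\mathbf I$, one can take $\mathbf k^0=\mathbf 0$.

Responses to items outside $\mathcal J$ are processed as in Section 2.1. A response $X\in\{0,1\}$ of learner $i$ to item $j$ in group $g$ is processed in two steps.

*Step 1.* Set $\mathbf R_i^*=\mathbf R_i+\mathbf w_jX$, $\ S_j^*=S_j+X$ and $k_g^*=k_g+X$.

*Step 2.* Compute

$$G_1=\prod_m\binom{R_{im}^*}{w_{jm}},\qquad G_0=\prod_m\binom{n_{im}+w_{jm}-R_{im}^*}{w_{jm}}.$$

Draw $Y\in\{0,1\}$ with

$$\Pr(Y=1)=\frac{G_1S_j^*}{G_1S_j^*+G_0\,a_jk_g^*},\tag{7}$$

taking $Y=0$ if $k_g^*=0$. The updated values are $\mathbf R_i^*-\mathbf w_jY$, $\ S_j^*-Y$ and $k_g^*-Y$.

No update has to wait, and the computational cost is of the same order as in Section 2.1.

**Theorem 2.** *(a) For every learner–item pair, the update is reversible with respect to the following distribution $\mu$.*

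- *The urnings of the learners and of the items outside $\mathcal J$ are independent.*
- *$R_{im}$ is $\operatorname{Binomial}(n_{im},\pi_{im})$, with $\pi_{im}$ given by (3) and (5).*
- *For $j\notin\mathcal J$, $R_j$ is binomial with $n_j$ trials and odds $e^{\delta_j}\prod_m\rho_m^{w_{jm}/W_j}$, conditioned on being a multiple of $W_j$.*
- *Given these urnings, the shared urns are independent and multinomial, with sizes $k_g$ and probabilities $a_jx_j/\ell_g$.*

*(b) Suppose that $w_{jm}\le n_{im}$ for all $i,j,m$, and that each box $\prod_m\{0,\dots,n_{im}\}$ is connected by the steps $\pm\mathbf v_g$, as it is when $\mathbf V=\mathbf I$. Then the algorithm is an exact tracker.*

*(c) Suppose that $M=1$, all $J$ items are reference items of weight one, $a_j=1/J$, $k^0=0$, and the learners' urn sizes are at most $n$. Under uniform selection the spectral gap is at least $(1-\max p_{ij})/\{NJ(n+1)\}$.*

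The proof is in Appendix B. By part (c), the relaxation time, counted in responses per learner, has a bound that does not grow with $N$ as long as the $p_{ij}$ stay away from one.

The correction for adaptive selection of Bolsinova *et al.* (2022a) carries over. If the pair $(i,j)$ is selected in state $\omega$ with probability $s_{ij}(\omega)>0$, a proposed state $\omega'$ is accepted with probability $\min\{1,s_{ij}(\omega')/s_{ij}(\omega)\}$. This preserves detailed balance by part (a).

When $\mathbf V=\mathbf I$, one can also recover reference urnings with a constant sum. Give each reference item an ordinary urn in addition. After each response, choose a uniformly random ordered pair $j\ne j'$ from a common group. Propose to increase $R_j$ and $S_j$ by one and to decrease $R_{j'}$ and $S_{j'}$ by one. Take as target $\mu$ times $\prod_{j\in\mathcal J}\binom{n_j}{R_j}x_j^{-R_j}$, restricted to the initial group sums. The powers of $\mathbf x$ cancel from the Metropolis ratio, so the step can be carried out without knowing the parameters. The additional urnings are then binomial given their sums and independent of everything else, which is the form of distribution that the queue was meant to produce.

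### 2.5. Attainable reference points

The next theorem describes the choice of reference points available to any tracker. It holds for all $N\ge1$ and all urn sizes (see Appendix C for the proof).

**Theorem 3.** *(a) An exact tracker with reference point $\boldsymbol\rho$ exists if and only if every $\rho_m$ is a ratio of polynomials in $\mathbf x$ with non-negative coefficients.*

*(b) The reference set $\mathcal J$ admits such a reference point if and only if the integer linear combinations of the vectors $\mathbf w_j$, $j\in\mathcal J$, make up all of $\mathbb Z^M$.*

*(c) Let $M=1$, with $J\ge2$ reference items of weight one. No exact tracker has its origin at their mean difficulty. Nor does any have the reference point defined by $\sum_{j\in\mathcal J}n_j\rho/(\rho+x_j)=s$, where $n_j>0$ and $0<s<\sum_{j\in\mathcal J}n_j$.*

The second reference point in (c) makes the expected sum of binomial item urnings equal to $s$. It is the natural target of a constant-sum rule. Part (b) shows that items loading on a single dimension are not necessary, and that identification of the model is not sufficient.

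### 2.6. Lower bound on memory

The *memory* of a tracker is the largest number of states that have the same values of all the learners' urnings. Let $K_m=\sum_in_{im}$. The Newton polytope of a polynomial is the convex hull of the exponent vectors of its terms. For an attainable reference point, write $\rho_m=P_m/Q_m$ in lowest terms. Let $d_m$ be the larger of the dimensions of the Newton polytopes of $P_m$ and $Q_m$.

**Theorem 4.** *Suppose that every reference item loads on a single dimension, and that $\rho_m$ depends only on the $J_m$ reference items of dimension $m$.*

*(a) Every exact tracker with reference point $\boldsymbol\rho$ has memory at least $\prod_m\binom{K_m+d_m}{d_m}$.*

*(b) If $\rho_m$ is non-decreasing in each argument and is not a constant multiple of a single $x_j$, then $d_m\ge1$.*

*(c) If the reference items have weight one and each $\rho_m$ is symmetric in its arguments, the memory is at least*

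$$\prod_{m=1}^M\binom{K_m+J_m-1}{J_m-1}.\tag{8}$$

*If the bank consists of these items, the algorithm of Section 2.4 with $\mathbf k^0=\mathbf 0$ and $a_j=1/J_m$ has exactly this memory.*

The proof is in Appendix D. By (a) and (b), item urns of fixed size together with a queue of bounded capacity cannot be exact for all population sizes at a monotone reference point, unless that point is a single item in each dimension. This holds whatever rule is used to update the learners.

## 3. Examples

### 3.1. Variance under paired updates

Table 1 evaluates (4) at $n=20$, the learners' urn size in the first simulation of Bolsinova *et al.* (2022b). The value $p=.75$ is the target success rate described by Klinkenberg *et al.* (2011).

**Table 1.** Asymptotic lower bound on the variance ratio, for $n=20$ and $r_0<20p$

| $p$ | .50 | .60 | .75 | .90 |
|---|---|---|---|---|
| Bound (4) | 2.00 | 2.44 | 3.65 | 7.24 |

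That simulation found no such inflation. It contained no growth, and its abilities were centred on the difficulties. Theorem 1(b) concerns a population that has risen above its starting values, which is the situation a reference point is meant for.

### 3.2. Memory

Take one dimension with 5,000 learners, urn size 20, and 20 reference items of weight one. The bound (8) is $\binom{100019}{19}>8\times10^{77}$, or about 259 bits. This is easily stored. However, if it is divided equally among 20 item counters, each needs more than 7,000 values. An item urn of size 204 has 205.

### 3.3. A dimension without its own items

The Math Garden application of Bolsinova *et al.* (2022b) has the dimensions addition, multiplication and speed. Its weight vectors are $(1,0,0)$, $(0,1,0)$, $(1,0,1)$ and $(0,1,1)$. Speed was left without a reference point because no item measures it alone.

The first three vectors have determinant one. They also connect every box: the first two coordinates can be changed freely, and the third can be raised after the first has been set to zero. Theorem 2 therefore applies, with $\rho_1=\ell_1$, $\rho_2=\ell_2$ and $\rho_3=\ell_3/\ell_1$. A learner's anchored odds for speed equal their average odds on speeded addition items divided by their average odds on ordinary addition items.

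By contrast, reference items with weights $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$ identify all three dimensions but generate only vectors with an even sum. By Theorem 3, no exact tracker can be anchored to them.

## 4. Discussion

Exact binomial urnings are compatible with a reference point based on many items, but the algorithm must then store information that grows with the population. The queue already does so. After growth, the queue and the shared urn are both collections of item labels whose size records the learners' gain in green balls. The queue treats these labels as postponed updates. The shared urn uses them as the item ratings, and this restores detailed balance.

The average odds in (5) are more sensitive to very easy items than the mean difficulty is. This can be offset by fixing $a_j$ inversely proportional to a prior calibration of $x_j$. The size of a shared urn is also tied to the population, so it cannot be tuned as freely as an ordinary item urn.

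Our results concern fixed parameters and a correctly specified model. We have not studied performance on data or under continuing change. Theorem 1(b) covers the queue rule of Section 2.3, and rules that routinely discard requests may distort the variance much less. Theorem 4 concerns exact invariance for every pair and all parameter values. Approximate trackers, and trackers designed for one selection scheme, may need less memory. How much less is an open question.

## Appendix A: Proof of Theorem 1

### Part (a)

Suppose that such a distribution exists, with parameter $\pi$ for the learner. An item urning equals $t$ with probability $\gamma(t)\propto\binom{2h}{t}\binom{2h(J-1)}{Jh-t}$, which is positive for $0\le t\le2h$. For $1\le r\le n$ and $0\le t<2h$, put

$$D_r(t)=r(2h-t)+(n+1-r)(t+1).$$

Against an item with urning $t+1$, the learner moves from $r-1$ to $r$ with probability $p(n+1-r)(t+1)/D_r(t)$. Against an item with urning $t$, the learner moves from $r$ to $r-1$ with probability $(1-p)r(2h-t)/D_r(t)$. The two flows must balance. Since $r\binom nr=(n+1-r)\binom n{r-1}$, this gives

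$$\frac{\sum_t\gamma(t+1)(t+1)/D_r(t)}{\sum_t\gamma(t)(2h-t)/D_r(t)}=\frac{\pi(1-p)}{(1-\pi)p}\qquad\text{for every }r.$$

The left side is an average, with weights proportional to $\gamma(t)(2h-t)/D_r(t)$, of

$$\frac{\gamma(t+1)(t+1)}{\gamma(t)(2h-t)}=\frac{Jh-t}{(J-2)h+t+1}.$$

This function is strictly decreasing in $t$. For $n\ge2$, the ratio $D_1(t)/D_n(t)$ is strictly increasing in $t$. The average is therefore strictly smaller for $r=n$ than for $r=1$, a contradiction.

### Part (b)

Let $z_j=R_j-h$, so that $\mathbf z$ lies in the hyperplane $H$ of vectors with sum zero. Let $Q_j$ be the number of waiting downward requests of item $j$ minus its number of waiting upward requests. The queue holds only one direction at a time, and

$$D:=\sum_jQ_j=\sum_i(R_i-r_0).$$

The chain is therefore finite. Its long-run (Cesàro) distribution is stationary and symmetric in the items, so $\operatorname{Var}(R_j)=E\|\mathbf z\|^2/J$. Put $\kappa=\{1+(n-1)(1-p)\}/(n+1)$. Since $\sigma^2\sim h(J-1)/(2J)$, we must show that

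$$\liminf E\|\mathbf z\|^2/h\ge(J-1)/(2\kappa).\tag{9}$$

Pass to a subsequence attaining the lower limit. We may assume that this limit is finite and that $N\ge h$. Define

$$\varepsilon=(\|\mathbf z\|+1)/h,\qquad y_j=(Q_j-D/J)/N.$$

Then $E\varepsilon^2=O(1/h)$. The vector $\mathbf y\in H$ is bounded and changes by $O(1/N)$ per step. Below, $\Delta$ denotes a one-step increment and *drift* means its conditional expectation given the state. The positive constants $c$ and $C$ do not depend on $h$ or $N$.

For $1\le r\le n$ and $|s|\le1$, let

$$\phi(r,s)=\frac{r(1-s)}{r(1-s)+(n+1-r)(1+s)}=\frac r{n+1}-\frac{2r(n+1-r)}{(n+1)^2}\,s+O(s^2).\tag{10}$$

Set $\phi(0,s)=0$ and $\phi(n+1,s)=1$, and write $s_j^\pm=(2z_j\pm1)/(2h+1)$. A learner with urning $r$ who meets item $j$ moves down with probability $(1-p)\phi(r,s_j^+)$ and up with probability $p\{1-\phi(r+1,s_j^-)\}$.

*Step 1: the learners.* Let $\boldsymbol\nu$ be the empirical distribution of the learners' urnings. By (10), its drift is $(\boldsymbol\nu\mathbf G+O(\varepsilon))/N$. Here $\mathbf G$ is the birth–death generator with upward rates $p(n-r)/(n+1)$ and downward rates $(1-p)r/(n+1)$. It is irreducible and reversible with respect to $\boldsymbol\nu^*=\operatorname{Binomial}(n,p)$, so it has a positive spectral gap. Hence $L=\sum_r(\nu_r-\nu_r^*)^2/\nu_r^*$ has drift at most

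$$\big(-cL+C\varepsilon\sqrt L+C/N\big)/N.$$

The expected drift is zero by stationarity, so $EL=O(1/h)$.

Call a state *good* if $\|\mathbf z\|\le h/2$ and $L\le c_0$. The constant $c_0$ is chosen so small that $D/N\ge(np-r_0)/2$ and $\sum_rr\nu_r\ge np/2$ in good states. By Markov's inequality, the other states have total probability $O(1/h)$. In a good state all waiting requests are downward, and each of them can be carried out.

*Step 2: the queue.* In a good state, let $q_j=Q_j/D=1/J+y_jN/D$. An upward request of item $j$ occurs with probability

$$u_j=\frac{1-p}{J}\sum_r\nu_r\phi(r,s_j^+)=u+O(\varepsilon),\qquad u=\frac{1-p}{J(n+1)}\sum_rr\nu_r\ge c.$$

Given this request, $\mathbf z$ moves by $\mathbf e_j-\mathbf e_k$ with probability $\alpha_{jk}=q_k/(1-q_j)$ for $k\ne j$, where $\alpha_{jk}=0$ if $q_j=1$. The drift of $\mathbf z$ is thus

$$\mathbf m=\sum_{j\ne k}u_j\alpha_{jk}(\mathbf e_j-\mathbf e_k)=u\,\boldsymbol\beta(\mathbf q)+O(\varepsilon),\qquad\boldsymbol\beta(\mathbf q)=\sum_{j\ne k}\alpha_{jk}(\mathbf e_j-\mathbf e_k).$$

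The function $\boldsymbol\beta$ is bounded, smooth near the uniform vector and zero there. Therefore $\|\boldsymbol\beta(\mathbf q)\|\le C\|\mathbf y\|$. If all $q_j<1$, then

$$\boldsymbol\beta(\mathbf q)\cdot\mathbf q=-\sum_{j<k}\frac{(q_j-q_k)^2(1-q_j-q_k)}{(1-q_j)(1-q_k)}\le-\tfrac12(q_{\max}-q_{\min})^2.$$

For the inequality, keep only the term with the largest and the smallest coordinate, and use $q_{\min}\le(1-q_{\max})/(J-1)$ with $J\ge3$. If some $q_j=1$, the inner product is $-(J-1)$ and the same bound holds. It follows that $\boldsymbol\beta(\mathbf q)\cdot\mathbf y\le-c\|\mathbf y\|^2$.

From a good state, $Q_j-z_j$ changes only when item $j$ issues a request. It rises by one for a downward request and falls by one for an upward request. Its drift is therefore the same for all $j$ up to $O(\varepsilon)$. So the drift of $\mathbf y$ is

$$(\mathbf m+O(\varepsilon))/N=O(\|\mathbf y\|+\varepsilon)/N.\tag{11}$$

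Since $\|\mathbf z\|/N\le\varepsilon$, the drift of $\mathbf z\cdot\mathbf y$ in a good state is at most

$$-c\|\mathbf y\|^2+C(\varepsilon\|\mathbf y\|+\varepsilon^2+1/N).$$

In every other state it is $O(1)$. Stationarity now gives $E\|\mathbf y\|^2=O(1/h)$.

*Step 3: the items.* The vectors $\boldsymbol\xi=\mathbf z/\sqrt h$ and $\boldsymbol\eta=\sqrt h\,\mathbf y$ have bounded second moments. Along a further subsequence they converge jointly in distribution to a square-integrable pair $(\boldsymbol\xi_\infty,\boldsymbol\eta_\infty)$.

Let $f$ be smooth with compact support on $H\times H$. We expand the identity $hE\,\Delta f(\boldsymbol\xi,\boldsymbol\eta)=0$. The jumps of $\boldsymbol\xi$ are $O(h^{-1/2})$ and those of $\boldsymbol\eta$ are $o(h^{-1/2})$. States that are not good therefore contribute $O(h^{-1/2})$.

Among good states, only those with $(\boldsymbol\xi,\boldsymbol\eta)$ in a fixed compact set contribute. There $\varepsilon$ and $\|\mathbf y\|$ are $O(h^{-1/2})$, so the drift of $\boldsymbol\eta$ is $O(1/N)=o(1/h)$ by (11). All Taylor terms involving $\Delta\boldsymbol\eta$ are thus negligible, as is the third-order remainder. Also $\alpha_{jk}=1/(J-1)+O(h^{-1/2})$, and (10) gives

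$$u_j=u\Big(1-\frac{2\kappa(\boldsymbol\nu)z_j}{h}\Big)+O(1/h),\qquad\kappa(\boldsymbol\nu)=\frac{\sum_r\nu_r\,r(n+1-r)}{(n+1)\sum_r\nu_r\,r}.$$

The binomial moments give $\kappa(\boldsymbol\nu^*)=\kappa$. With $\boldsymbol\beta'$ the derivative of $\boldsymbol\beta$ at the uniform vector, we obtain

$$\sqrt h\,\mathbf m=u\frac ND\boldsymbol\beta'\boldsymbol\eta-\frac{2uJ\kappa(\boldsymbol\nu)}{J-1}\boldsymbol\xi+o(1).$$

Since $\sum_{j\ne k}(\mathbf e_j-\mathbf e_k)(\mathbf e_j-\mathbf e_k)^{\mathsf T}$ is $2J$ times the projection onto $H$, the second-order term is $\{uJ/(J-1)\}\nabla^2f+o(1)$. Here $\nabla$ and $\nabla^2$ are the gradient and the Laplacian in $\boldsymbol\xi\in H$.

By Step 1, the quantities $u$, $\kappa(\boldsymbol\nu)$ and $N/D$ are bounded on good states and converge in probability to positive constants. Hence, for a fixed linear map $\mathbf A:H\to H$,

$$E\big[\nabla^2f-(2\kappa\boldsymbol\xi_\infty-\mathbf A\boldsymbol\eta_\infty)\cdot\nabla f\big]=0,\tag{12}$$

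with the derivatives evaluated at $(\boldsymbol\xi_\infty,\boldsymbol\eta_\infty)$. Smooth cut-offs and dominated convergence extend (12) to quadratic $f$, because the second moments are finite.

The choice $f=\boldsymbol\xi\cdot\mathbf A\boldsymbol\eta$ gives $2\kappa E(\boldsymbol\xi_\infty\cdot\mathbf A\boldsymbol\eta_\infty)=E\|\mathbf A\boldsymbol\eta_\infty\|^2\ge0$. The choice $f=\|\boldsymbol\xi\|^2/2$ then gives

$$2\kappa E\|\boldsymbol\xi_\infty\|^2=J-1+E(\boldsymbol\xi_\infty\cdot\mathbf A\boldsymbol\eta_\infty)\ge J-1.$$

Fatou's lemma yields (9). ∎

## Appendix B: Proof of Theorem 2

### Part (a)

On the states (6), define the parameter-free weight

$$\psi=\prod_{i,m}\binom{n_{im}}{R_{im}}\prod_{j\notin\mathcal J}\binom{n_j}{R_j}\prod_g\Big(k_g!\prod_{j\in g}\frac{a_j^{S_j}}{S_j!}\Big),$$

and let

$$\mu\propto\psi\,\prod_{i,m}e^{\theta_{im}R_{im}}\prod_{j\notin\mathcal J}e^{\delta_jR_j}\prod_{j\in\mathcal J}x_j^{S_j}.$$

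Given the urnings, $\mathbf k$ is fixed and the shared urns have the stated multinomial distributions. Summing over their contents replaces their factors by

$$\prod_g\ell_g^{k_g}=\prod_g\ell_g^{k_g^0}\prod_m\rho_m^{T_m},$$

by (5) and (6). As $\mathbf T$ is linear in the urnings, this expression factorizes. The urnings are therefore independent, with the stated marginals.

Fix $(i,j)$ and a state $\omega$. Obtain $\omega^+$ by adding $\mathbf w_j$ to $\mathbf R_i$ and either adding one to $S_j$ (if $j\in\mathcal J$) or subtracting $W_j$ from $R_j$ (otherwise). If $\omega^+$ is a state, then

$$\frac{\mu(\omega^+)}{\mu(\omega)}=\frac{\psi(\omega^+)}{\psi(\omega)}\,o_{ij}.\tag{13}$$

A correct response in $\omega$ and an incorrect response in $\omega^+$ lead to the same configuration once the balls have been added. From there the algorithm chooses between $\omega$ and $\omega^+$. For $w\le r\le n$ we have

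$$\binom n{r-w}\Big/\binom nr=\binom rw\Big/\binom{n+w-r}{w}.$$

This identity shows that the choice is made with odds $\psi(\omega):\psi(\omega^+)$, both in (7) and in the update of Section 2.1. It is the acceptance rule of Barker (1965). The transition probabilities from $\omega$ to $\omega^+$ and back are thus

$$\frac{p_{ij}\,\psi(\omega^+)}{\psi(\omega)+\psi(\omega^+)}\qquad\text{and}\qquad\frac{(1-p_{ij})\,\psi(\omega)}{\psi(\omega)+\psi(\omega^+)}.$$

Together with (13), this is detailed balance. A candidate with a count outside its range is chosen with probability zero.

### Part (b)

Every step $\pm\mathbf v_g$ within a learner's box is possible. For a downward step, the new urnings give $k_g\ge0$ by the choice of $\mathbf k^0$. The shared urn is therefore non-empty beforehand, and an item whose label is present can be used. Hence all the learners' urnings can be brought to zero.

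A learner with zero urnings can lower any positive $R_j$, $j\notin\mathcal J$, and then return to zero. So every state leads to one in which all urnings are zero. In such a state, a step up with item $j$ followed by a step down with item $j'$ of the same group replaces a label $j'$ by $j$. All these states therefore communicate. Every move can be reversed, so the tracker is irreducible. Exactness follows from (a).

### Part (c)

The distribution $\mu$ can be generated from independent balls. A ball of learner $i$ is red with weight 1, and green with label $j$ with weight $o_{ij}/J$. Then $R_i$ counts the learner's green balls and $S_j$ counts all labels $j$. Given the colours, the labels are independent and identically distributed. The conditional expectation, given $(\mathbf R,\mathbf S)$, of the number of balls of learner $i$ with label $j$ is therefore $R_iS_j/k$, read as zero if $k=0$.

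By the Efron–Stein inequality (Boucheron, Lugosi, & Massart, 2013, Theorem 3.1), the variance of a function of independent variables is at most the sum of its expected conditional variances in each variable given the others. Each conditional variance is at most the mean squared change caused by making that ball red. Hence

$$\operatorname{Var}_\mu f\le\sum_{i,j}E_\mu\Big[\frac{R_iS_j}{k}\{f(\mathbf R-\mathbf e_i,\mathbf S-\mathbf e_j)-f(\mathbf R,\mathbf S)\}^2\Big].$$

The algorithm makes the displayed move with probability

$$\frac{1-p_{ij}}{NJ}\cdot\frac{R_iS_j}{R_iS_j+(n_i+1-R_i)k/J}\ \ge\ \frac{1-\max p_{ij}}{NJ(n+1)}\cdot\frac{R_iS_j}{k}.$$

Its Dirichlet form is thus at least the stated constant times $\operatorname{Var}_\mu f$. ∎

## Appendix C: Proof of Theorem 3

We use the Markov chain tree theorem (Anantharam & Tsoucas, 1989). In a finite irreducible chain, the invariant probability of a state is proportional to the sum, over all spanning trees directed towards that state, of the product of the transition probabilities on the edges.

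### Necessity in (a)

Set all abilities to zero and $x_j=1$ for $j\notin\mathcal J$. The average of the transition matrices of all pairs is irreducible and preserves $\mu$. After multiplication by $\prod_{j\in\mathcal J}(1+x_j)$, its entries are polynomials with non-negative coefficients. By the tree theorem, the probabilities $\mu(\omega)$ are proportional to such polynomials. The claim follows from

$$\rho_m=\frac{\Pr(R_{1m}=1)}{n_{1m}\Pr(R_{1m}=0)}.$$

### Part (b)

Let $\rho_m=P/Q$ with non-negative coefficients. Give $x_j$ the vector degree $\mathbf w_j$, and let $P_{\mathbf d}$ and $Q_{\mathbf d}$ be the parts of degree $\mathbf d$. Equation (2) reads

$$Q\sum_{\mathbf d}e^{\mathbf d\cdot\mathbf b}P_{\mathbf d}=P\sum_{\mathbf d}e^{(\mathbf d+\mathbf e_m)\cdot\mathbf b}Q_{\mathbf d}.$$

Distinct exponentials are linearly independent. For any $\mathbf d$ with $Q_{\mathbf d}\ne0$, we therefore have

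$$\rho_m=P_{\mathbf d+\mathbf e_m}/Q_{\mathbf d}.\tag{14}$$

So $\mathbf e_m$ is the difference of the degrees of two monomials, and hence an integer combination of the $\mathbf w_j$. Conversely, if $\mathbf e_m=\sum_jl_j\mathbf w_j$ with integers $l_j$, then $\rho_m=\prod_jx_j^{l_j}$ satisfies (2) and has the required form.

### Sufficiency in (a)

Use the representation (14). Each green ball in dimension $m$ carries a term $c_{\boldsymbol\alpha}\mathbf x^{\boldsymbol\alpha}$ of its numerator. Each red ball carries a term of its denominator. Each learner also has counters $\mathbf u\in\{0,\dots,B\}^{\mathcal J}$, where $B\ge1$ is at least as large as every exponent that occurs.

Let all balls and counters be independent. For learner $i$, give them weights $c_{\boldsymbol\alpha}\prod_jo_{ij}^{\alpha_j}$ and $\prod_jo_{ij}^{u_j}$, respectively. By (14), the odds that a ball is green are $e^{\theta_{im}}\rho_m$, as required.

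Responses to items outside $\mathcal J$ are ignored. After a response to $j\in\mathcal J$, the learner's state is updated in two steps.

1. Raise $u_j$ by one if the response is correct and lower it by one otherwise, unless it would leave its range.
2. Choose one of the learner's balls uniformly, and propose uniformly one of the colour–term pairs available to it. If the old and new exponents are $\boldsymbol\alpha$ and $\boldsymbol\alpha'$, propose at the same time to replace $\mathbf u$ by $\mathbf u+\boldsymbol\alpha-\boldsymbol\alpha'$. Reject if this is out of range. Otherwise accept with probability equal to the ratio of the new coefficient to the old one, capped at one.

Each step satisfies detailed balance. In the second step the powers of the odds cancel.

The second step can always leave the state unchanged, so responses can bring $\mathbf u$ to any value. When $\mathbf u=\boldsymbol\alpha'$, the change from $\boldsymbol\alpha$ to $\boldsymbol\alpha'$ has positive probability. The tracker is therefore irreducible, and it is exact.

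### Part (c)

Put $x_1=x$ and set the other easiness parameters to one. The mean difficulty gives $\rho=x^{1/J}$, which is not a rational function.

For the second reference point, let $n'=\sum_{j\in\mathcal J,\,j\ne1}n_j$. Solving its defining equation for $x$ gives

$$x=\frac{\rho\{(n_1+n'-s)\rho+n_1-s\}}{(s-n')\rho+s}.$$

The factor in braces and the denominator add up to $n_1(\rho+1)$. The denominator is non-zero at $\rho=0$ and at $\rho=-1$. The fraction is therefore in lowest terms and has degree two. Degrees of rational functions multiply under composition, so $\rho$ cannot be a rational function of $x$. Both claims now follow from (a). ∎

## Appendix D: Proof of Theorem 4

The following lemma is due to Hajós (1953) for $U=1+x$, and to D'Angelo and Lebl (2012) for homogeneous multiples of powers of $U=x_1+\dots+x_J$.

**Lemma.** *Let $U_1,\dots,U_M$ be non-zero polynomials in disjoint sets of variables, over a field of characteristic zero. Let their Newton polytopes have dimensions $d_1,\dots,d_M$. Every non-zero multiple $A$ of $\prod_mU_m^{K_m}$ has at least $\prod_m\binom{K_m+d_m}{d_m}$ terms.*

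*Proof.* First let $M=1$, and use induction on $K+d$. The cases $K=0$ and $d=0$ are trivial. Otherwise choose an integer vector $\mathbf v$ such that $\mathbf v\cdot\boldsymbol\alpha$ attains its maximum over the Newton polytope of $U$ exactly on a face of dimension $d-1$.

For a polynomial $F$, let $F^{\mathbf v}$ be the sum of its terms with maximal $\mathbf v\cdot\boldsymbol\alpha$. This operation is multiplicative. Thus $A^{\mathbf v}$ is a non-zero multiple of $(U^{\mathbf v})^K$, and it has at least $\binom{K+d-1}{d-1}$ terms by induction.

Let $\lambda$ be the maximum of $\mathbf v\cdot\boldsymbol\alpha$ over the terms of $A$, and put

$$A'=\sum_jv_jx_j\frac{\partial A}{\partial x_j}-\lambda A.$$

The monomials of $A'$ are exactly those of $A$ that do not occur in $A^{\mathbf v}$. By the product rule, $A'$ is a multiple of $U^{K-1}$. The range (maximum minus minimum) of $\mathbf v\cdot\boldsymbol\alpha$ over the terms of a polynomial is additive under multiplication. It is positive for $U$, so it is positive for $A$, and $A'\ne0$. By induction, $A'$ has at least $\binom{K+d-1}{d}$ terms. The two counts add up to $\binom{K+d}{d}$.

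For $M>1$, regard $A$ as a polynomial in the variables of $U_1$, over the field of rational functions in the other variables. It has at least $\binom{K_1+d_1}{d_1}$ non-zero coefficients. Each is a polynomial multiple of $\prod_{m>1}U_m^{K_m}$. Induction on $M$ finishes the proof. ∎

### Part (a)

Set all abilities to zero and $x_j=1$ for $j\notin\mathcal J$.

*Step 1: the weight of each state factorizes over items.* The transition matrix of a pair $(i,j)$ now depends on $x_j$ only. The positions of its positive entries do not depend on $x_j$. Since the tracker is irreducible, $\mu$ is positive everywhere. Since the matrix of $(i,j)$ preserves $\mu$, it has no transient states.

Suppose that this matrix allows a move from $\omega$ to $\omega'$. Then both states lie in one closed communicating class of the matrix, and the restriction of $\mu$ to that class is invariant. By the tree theorem, $\mu(\omega')/\mu(\omega)$ is a ratio of polynomials in $x_j$ alone, with non-negative coefficients. Multiplying these ratios along paths from a fixed state and clearing denominators gives

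$$\mu(\omega)\propto\prod_{j\in\mathcal J}F_{\omega j}(x_j),\tag{15}$$

where each $F_{\omega j}$ is a non-zero polynomial in one variable with non-negative coefficients.

*Step 2: each state supplies at most one leading term.* For a configuration $\mathbf r$ of the learners' urnings, let $A_{\mathbf r}$ be the sum of the products in (15) over the states with that configuration. Exactness gives $A_{\mathbf r}\ne0$ and

$$A_{\mathbf r}=A_{\mathbf 0}\prod_{i,m}\binom{n_{im}}{r_{im}}\rho_m^{r_{im}}.\tag{16}$$

Give $x_j$ the degree $W_j>0$, and let $\bar A_{\mathbf r}$ be the part of $A_{\mathbf r}$ of highest degree. Each product in (15) has a single term of highest degree, and its coefficient is positive. There is no cancellation, so the number of terms of $\bar A_{\mathbf r}$ is at most the memory.

By (2), each $\rho_m$ is homogeneous of degree one in this grading. Replace $x_j$ by $t^{W_j}x_j$ in (16) and let $t\to\infty$. This shows that (16) also holds with $\bar A_{\mathbf r}$ and $\bar A_{\mathbf 0}$ in place of $A_{\mathbf r}$ and $A_{\mathbf 0}$.

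*Step 3: many leading terms are needed.* Let $U_m$ be one of $P_m,Q_m$ whose Newton polytope has dimension $d_m$, and let $\tilde U_m$ be the other. Define $\mathbf r$ by making all balls in dimension $m$ green if $U_m=P_m$, and red otherwise. Let $\mathbf r'$ have the opposite colours. By Step 2,

$$\bar A_{\mathbf r}\prod_m\tilde U_m^{K_m}=\bar A_{\mathbf r'}\prod_mU_m^{K_m}.$$

The two products are coprime, because each fraction is in lowest terms and different dimensions involve different variables. Hence $\prod_mU_m^{K_m}$ divides $\bar A_{\mathbf r}$. The lemma and Step 2 give the bound.

### Part (b)

If $d_m=0$, then $\rho_m=c\prod_jx_j^{l_j}$ with integer exponents. Monotonicity gives $l_j\ge0$, and (2) gives $\sum_jl_jW_j=1$. So $\rho_m$ is a constant multiple of a single $x_j$.

### Part (c)

We show that $d_m=J_m-1$, omitting the index $m$. For $J=1$, equation (2) gives $\rho=cx_1$ and $d=0$. Now let $J\ge2$.

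A representation in lowest terms is unique up to a common constant. Since $\rho$ is homogeneous and symmetric, a common rescaling or a permutation of the variables changes $P$ and $Q$ only by constant factors. Thus $P$ and $Q$ are homogeneous, and their sets of exponent vectors are invariant under permutations.

For each of the two polynomials, the differences of its exponent vectors span a permutation-invariant subspace of the hyperplane with sum zero. Suppose that this subspace contains a non-zero vector. Two coordinates $j,k$ of that vector differ. Subtracting the vector with these coordinates interchanged gives a non-zero multiple of $\mathbf e_j-\mathbf e_k$. The subspace is then the whole hyperplane.

Each Newton polytope therefore has dimension $0$ or $J-1$. If both had dimension zero, $P$ and $Q$ would be constant multiples of powers of $x_1\cdots x_J$. The degree of $\rho$ would then be divisible by $J$, whereas it equals one. Hence $d=J-1$, which proves (8).

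Finally, consider the algorithm of Section 2.4 for this bank, with $\mathbf k^0=\mathbf 0$ and $a_j=1/J_m$. It is exact by Theorem 2, and its reference point is symmetric. Given the learners' urnings, shared urn $m$ contains $k_m=\sum_iR_{im}$ balls with $J_m$ possible labels. The number of states is $\prod_m\binom{k_m+J_m-1}{J_m-1}$. This is largest when $k_m=K_m$ for every $m$, where it equals (8). ∎
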